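# On the Stability of Spectral Graph Filters with Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral graph filter is linearly stable if its change in operator norm is at most a constant times the change in the Laplacian, independently of the size of the graph. Levie, Isufi and Kutyniok proved linear stability for filters in the Cayley smoothness space. Their argument applies to all self-adjoint matrices, and no argument of that generality can cover a filter with a corner, since the absolute value is not operator Lipschitz. We ask whether the connectivity of the graph can replace the missing smoothness, and show that it can. On paths and cycles with arbitrary weights, every filter whose derivative has bounded variation is linearly stable. In particular, the absolute value is Lipschitz in operator norm on tridiagonal self-adjoint matrices, with an absolute constant. In contrast, it is not linearly stable on binary trees, nor on any family of graphs of unbounded pathwidth.

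## 1 Introduction

A spectral filter is specified by a scalar function $g$, and acts on a graph with Laplacian $\Delta$ as the matrix $g(\Delta)$. The same $g$ can thus be used on many graphs. For this to be useful, nearby Laplacians should give nearby filters. Levie, Isufi and Kutyniok [1] formalized this requirement as linear stability,
$$\|g(\Delta)-g(\Delta')\|=O(\|\Delta-\Delta'\|),$$
and proved it for filters in the Cayley smoothness space. Later work treated relative perturbations [2], graphs that discretize a common space [3], and bounds in terms of edited edges [4].

In [1], a Laplacian is any self-adjoint operator that is compatible with the edges of the graph. The edges play no role in the proof, and the whole burden falls on the filter, which has to be continuously differentiable. This excludes very simple responses, such as the low-pass filter $\max(1-|\lambda|,0)$. For general matrices the exclusion is unavoidable, by a counterexample of Kato [5]. That counterexample, however, does not prescribe the graph. We therefore ask: *on which graphs is a filter with a corner linearly stable?*

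We show that the answer depends on the graph. Corners are harmless on paths and cycles, for all weights, all diagonal terms and all positions of the corner. Stability fails once the graphs contain subdivisions of arbitrarily deep binary trees, so neither bounded degree nor the absence of cycles is enough.

## 2 Preliminaries

### 2.1 Spectral filters on a given graph

Let $\mathcal G$ be a finite simple graph. Following [1], a *Laplacian on $\mathcal G$* is a self-adjoint matrix, indexed by the vertices, whose off-diagonal entries vanish outside the edges. This includes every weighted adjacency matrix $\mathbf W$, the unnormalized Laplacian $\mathbf D-\mathbf W$, and the normalized Laplacian. The Laplacians on a path are the self-adjoint tridiagonal matrices. Filters $g(\Delta)$ are defined by functional calculus, so $|\Delta|=(\Delta^2)^{1/2}$. All matrix norms are operator norms.

**Definition 1.** The *stability constant* of $g$ on $\mathcal G$ is
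$$S(g,\mathcal G)=\sup\frac{\|g(\Delta)-g(\Delta')\|}{\|\Delta-\Delta'\|},$$
where the supremum is over Laplacians $\Delta\ne\Delta'$ on $\mathcal G$. The filter is *linearly stable* on a family of graphs if $S(g,\cdot)$ is bounded on the family.

### 2.2 The known obstruction for filters with corners

The filters that are linearly stable on complete graphs are the operator Lipschitz functions, and these are differentiable everywhere [6]. For the absolute value, Aleksandrov and Peller [7] proved
$$\big\||\Delta|-|\Delta'|\big\|\le C\|\Delta-\Delta'\|\,\log\Big(2+\log\frac{\|\Delta\|+\|\Delta'\|}{\|\Delta-\Delta'\|}\Big).$$
They also bounded the stability constant on $N$ vertices by $C(1+\log N)$. Both estimates are sharp for general matrices. To our knowledge, they were also the best available for arbitrary tridiagonal matrices.

Harmonic analysis suggests that locality can help. Calderón's commutator theorem [8] and the one-dimensional Kato square root theorem [9] are estimates for the absolute value of a differential operator whose abstract analogues fail. Their weighted versions [10] assume a Muckenhoupt condition, whereas we assume nothing about the coefficients. Locality does not suffice for all Lipschitz functions: Frank [11] showed that the commutator estimate fails in that generality.

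Our proofs borrow three ideas. The monotone quantity with a parameter in Lemma 9, and the plan of extrapolating in that parameter, come from the matrix Carleson embedding theorem of Culiuc and Treil [12], who credit Nazarov and [13]. The coordinates in Section 5 are the classical representation of a Jacobi matrix as a canonical system [14], with a partition by determinants as in [15]. The example on trees uses a rearrangement of the Haar system of the kind introduced by Ul'yanov and Olevskii, see [16].

The main new step is Lemma 8. In [12], extrapolation is possible because martingale averages are rational functions of bounded degree in the parameter. Resolvents are not. We show that for tridiagonal operators they can still be extrapolated locally, with errors that are square summable over all scales.

## 3 Main results

### 3.1 Linear stability on paths and cycles

**Theorem 2.** *There is an absolute constant $C$ such that, for any two Laplacians $\Delta,\Delta'$ on the same path or cycle,*
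$$\big\||\Delta|-|\Delta'|\big\|\le C\|\Delta-\Delta'\|.\tag{1}$$
*More generally, if $g:\mathbb R\to\mathbb C$ is locally absolutely continuous and $g'$ has bounded variation, then*
$$\|g(\Delta)-g(\Delta')\|\le\big(\|g'\|_\infty+C\operatorname{Var}(g')\big)\|\Delta-\Delta'\|.\tag{2}$$
*Both estimates also hold for bounded self-adjoint tridiagonal operators on $\ell^2(\mathbb Z)$.*

The theorem needs no spectral gap, no upper or lower bound on the weights, and no smallness of the perturbation.

### 3.2 Instability on branching graphs

**Theorem 3.** *(a) If $\mathcal G$ contains a subdivision of the complete binary tree with $2^L$ leaves, $L\geq 2$, then*
$$S(|\cdot|,\mathcal G)\ge\sqrt{L-1},$$
*even for real Laplacians and diagonal perturbations. Hence $|\cdot|$ is not linearly stable on any family of unbounded pathwidth.*

*(b) For $g(\lambda)=\max(1-|\lambda|,0)$, the ratio in Definition 1 is unbounded already for unnormalized Laplacians $\mathbf D-\mathbf W$ with positive weights, on trees of maximum degree four.*

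We do not know whether bounded pathwidth is sufficient. In particular, we leave the case of pentadiagonal matrices open.

## 4 Examples

*Piecewise linear filters.* For a continuous piecewise linear response, $\operatorname{Var}(g')$ is the sum of the absolute jumps of the slope. Triangular filter banks and soft thresholding are thus linearly stable on weighted paths and cycles. So is the projection $\max(\Delta,0)$ onto the positive semidefinite cone.

*Square roots.* The unnormalized Laplacian of a path with weights $w_n$ is $B^*B$, where the incidence matrix $B$ has entries $\pm\sqrt{w_n}$. The matrix $\left(\begin{smallmatrix}0&B^*\\B&0\end{smallmatrix}\right)$ is a Laplacian on a longer path, so (1) gives
$$\|\Delta^{1/2}-\Delta'^{1/2}\|\le 2C\max_n\big|\sqrt{w_n}-\sqrt{w_n'}\big|.$$

*Commutators.* Let $\Delta$ be tridiagonal and let $F$ be real and diagonal. Applying (1) to $\Delta'=e^{isF}\Delta e^{-isF}$ and letting $s\to0$ gives
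$$\|[\,|\Delta|,F]\|\le C\|[\Delta,F]\|.$$
This is Calderón's commutator estimate for an arbitrary Jacobi matrix.

*Grids.* Square grids have unbounded pathwidth. The absolute value is therefore linearly stable on the graphs of time series, but not on the graphs of images.

## 5 Proof of Theorem 2

The symbol $\lesssim$ hides absolute constants only. We write $1$ for the identity operator. Call an operator
$$(Ax)(n)=a_{n-1}x(n-1)+b_nx(n)+a_nx(n+1)$$
on $\ell^2(\mathbb Z)$ *admissible* if $a_n>0$, $b_n\in\mathbb R$, and for large $|n|$ the $a_n$ are constant and $b_n=0$. Lemmas 4–8 concern a fixed admissible $A$. We later apply them to $A=H/t$ for every $t>0$.

### 5.1 Curves and unit intervals

Put $e\wedge e'=e_1e_2'-e_2e_1'$ for $e,e'\in\mathbb C^2$. Choose a solution $p_n\in\mathbb R^2$ of the recurrence $Ap=0$ with $a_0\,p_0\wedge p_1=1$. Then $a_n\,p_n\wedge p_{n+1}=1$ for all $n$. We identify each sequence with the step function on $\mathbb R$ that takes its $n$th value on $(n-1,n)$, and write $\|\cdot\|_I$ for the norm of $L^2(I)$.

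A *curve* on an interval is a locally absolutely continuous $\mathbb C^2$-valued function $X$ such that $X'=\dot x\,p$ for some scalar function $\dot x\in L^2$. Its *signal* is $x=X\wedge p$, always denoted by the matching lowercase letter. The dot is only a label, and not a derivative of $x$.

Since $p\wedge p=0$, the signal is a step function, with $x(n)=X(s)\wedge p_n$ for $s\in[n-1,n]$. Hence, at interior integers,
$$X(n)=a_n\big(x(n+1)p_n-x(n)p_{n+1}\big).\tag{3}$$
Conversely, for $x\in\ell^2$, linear interpolation of (3) gives a curve with signal $x$ and $\dot x=Ax$. A sequence is always given this curve. Any two curves satisfy
$$(X\wedge\overline\Phi)'=x\,\overline{\dot\phi}-\dot x\,\overline\phi.\tag{4}$$

A *test curve* on a compact interval $I$ is a curve on $\mathbb R$ that vanishes outside $I$. Define
$$\|x\|_{+,I}=\|x\|_I+\|\dot x\|_I,\qquad \|f\|_{-,I}=\sup|\langle f,\phi\rangle|,$$
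where the supremum is over test curves on $I$ with $\|\phi\|_{+,I}\le1$. Clearly $\|f\|_{-,I}\le\|f\|_I$, and (4) gives $\|\dot x\|_{-,I}\le\|x\|_I$.

Let $\Omega_I=\int_Ipp^T$ and $|e|_I=\|e\wedge p\|_I$. Call $I$ a *unit interval* if $\det\Omega_I=1$. The quantity
$$\det\Omega_I=\tfrac12\iint_{I\times I}\big(p(s)\wedge p(s')\big)^2\,ds\,ds'$$
is continuous and nondecreasing in $I$, and tends to infinity on half-lines. So $\mathbb R$ has a locally finite partition into consecutive unit intervals $U_i$, $i\in\mathbb Z$.

**Lemma 4.** *Let $I=[\alpha,\beta]$ be a unit interval.*

*(a) We have $|e\wedge e'|\le|e|_I|e'|_I$. For real $e\ne0$ there is a real $e_I$ with $e\wedge e_I=1$ and $|e_I|_I=1/|e|_I$.*

*(b) For every curve $X$ and every $s\in I$, $\ \|x-X(s)\wedge p\|_I\le\sqrt2\,\|\dot x\|_I$.*

*(c) For every $e\in\mathbb C^2$ there is a curve $\Phi$ on $I$, called the cutoff of $e$, with*
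$$\Phi(\alpha)=e,\qquad\Phi(\beta)=0,\qquad\|\phi\|_{+,I}\le3|e|_I,\qquad\operatorname{Re}\langle e\wedge p,\phi\rangle_I\ge0.$$
*The same holds with $\alpha$ and $\beta$ interchanged.*

*Proof.* Multiplying $p$, all vectors and all curves by one matrix in $SL_2(\mathbb R)$, we may assume $\Omega_I=1$. Then $|e|_I$ is the Euclidean norm, which gives (a). Bessel's inequality gives $|X(s')-X(s)|\le\|\dot x\|_I$, and $\int_I|p|^2=2$. This proves (b).

For (c), take $\Phi(s)=\Omega_{[s,\beta]}e$. Then $\dot\phi=-p^Te$ and $|\Phi|\le|e|$, which gives the norm bound. It suffices to check positivity for real $e$, and after a rotation and scaling for $e=(1,0)$. In this case $e\wedge p=p_2$, $\Phi_1=\int_s^\beta p_1^2$ and $\Phi_2=\int_s^\beta p_1p_2$, where subscripts now denote coordinates. Since $\Phi_2$ vanishes at both endpoints,
$$\int_Ip_2\phi=\int_I\Phi_1p_2^2+\int_I\Phi_2\Phi_2'=\int_I\Phi_1p_2^2\ge0.$$
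For the other orientation use $\Omega_{[\alpha,s]}e$. ∎

### 5.2 Windows

Let $\widehat U_i=U_{i-1}\cup U_i\cup U_{i+1}$. Call $i$ *damped* if every curve on $\widehat U_i$ satisfies
$$\|x\|_{U_i}^2\le\tfrac16\|x\|_{\widehat U_i}^2+64\|\dot x\|_{\widehat U_i}^2,\tag{5}$$
and *active* otherwise.

There are infinitely many active indices in both directions. Otherwise, summing (5) would give $\|x\|\lesssim\|Ax\|$ for all finitely supported $x$ far enough out on one side. Long truncations of $\cos(\pi n/2)$ violate this.

**Lemma 5.** *If $i$ is active, there are a point $s\in U_i$, a unit interval $I^-$ ending at $s$, and a unit interval $I^+$ starting at $s$, such that $U_i\subset I^-\cup I^+\subset\widehat U_i$ and*
$$|v|_{I^-}\lesssim|v|_{I^+}\lesssim|v|_{I^-}\qquad(v\in\mathbb C^2).$$

*Proof.* Write $U=U_i$. Taking real or imaginary parts, we find a real curve that violates (5) and has $\|x\|_U=1$. Then $\|x\|_{\widehat U}\le\sqrt6$ and $\|\dot x\|_{\widehat U}\le1/8$.

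Let $s$ split $U$ into two parts $U^\pm$ with $\|x\|_{U^\pm}^2=1/2$. By continuity of the determinant, $U^\pm$ extends away from $s$ to a unit interval $I^\pm\subset\widehat U$. For $e=X(s)$, Lemma 4(b) gives
$$|e|_{U^\pm}\ge\tfrac12,\qquad \tfrac12\le|e|_I\le3\quad\text{for }I=U,I^-,I^+.$$
The vectors of Lemma 4(a) satisfy $e_{I^\pm}-e_U=c_\pm e$ for some scalars $c_\pm$. Since $U^\pm\subset U\cap I^\pm$,
$$\tfrac12|c_\pm|\le|e_{I^\pm}|_{I^\pm}+|e_U|_U\le4.$$
Thus $|e_U|_{I^\pm}\le26$. The claim follows from $v=(v\wedge e_U)e+(e\wedge v)e_U$ and Lemma 4(a). ∎

Enumerate the active intervals from left to right as $T_k$, $k\in\mathbb Z$, and let $s_k,I_k^\pm$ be given by Lemma 5. For $l\ge k+2$ define the *window*
$$W_{k,l}=I_k^-\cup[s_k,s_l]\cup I_l^+.$$
It contains $T_k$ and $T_l$, and extends beyond each of them by at most one partition interval. Also, $I_k^+$ and $I_l^-$ lie in $[s_k,s_l]$.

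**Lemma 6.** *Let $Z$ be a curve on $W=W_{k,l}$.*

*(a) We have $\|z\|_{+,W}\lesssim\|z\|_{-,W}+\|\dot z\|_W$.*

*(b) If $Z(s_j)=0$ for $k\le j\le l$, then $\|z\|_{+,W}\lesssim\|\dot z\|_W$.*

*Proof.* (a) Put $J=[s_k,s_l]$ and $m=\|z\|_J+\|\dot z\|_W$. By Lemmas 5 and 4(b),
$$|Z(s_l)|_{I_l^+}\lesssim|Z(s_l)|_{I_l^-}\lesssim m,$$
and similarly $|Z(s_k)|_{I_k^-}\lesssim m$. Hence $\|z\|_{+,W}\lesssim m$, again by Lemma 4(b).

Let $\Phi$ equal $Z$ on $J$, and equal the cutoffs of $Z(s_k)$ and $Z(s_l)$ on $I_k^-$ and $I_l^+$. This is a test curve with $\|\phi\|_{+,W}\lesssim m$. On the two end intervals, we use Lemma 4(b) to replace $z$ by $Z(s_k)\wedge p$ and $Z(s_l)\wedge p$. The positivity in Lemma 4(c) then yields
$$\|z\|_J^2\le\operatorname{Re}\langle z,\phi\rangle+\sqrt2\|\dot z\|_W\|\phi\|_W\lesssim\big(\|z\|_{-,W}+\|\dot z\|_W\big)m.$$
So $m\lesssim\|z\|_{-,W}+\|\dot z\|_W$.

(b) On each of $I_k^-,T_k,\dots,T_l,I_l^+$, Lemma 4(b) gives $\|z\|\le\sqrt2\|\dot z\|$. The rest of $W$ consists of damped intervals $U_i$ with $\widehat U_i\subset W$. By (5), they contribute at most $\frac12\|z\|_W^2+192\|\dot z\|_W^2$ to $\|z\|_W^2$. Absorbing the first term finishes the proof. ∎

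### 5.3 Extrapolation at one scale

Call a tridiagonal operator $M$ *subordinate* to $A$ if $0\le M\le2$ and $M_{n,n+1}=0$ whenever $a_n<1$.

**Lemma 7.** *If $M$ is subordinate to $A$, then $\|Mx\|_{-,I}\lesssim\|x\|_{+,I}$ for all $x\in\ell^2$ and all compact intervals $I$.*

*Proof.* Let $\Phi$ be a test curve on $I$. Then $\phi(n)=0$ unless $[n-1,n]$ lies in the interior of $I$. The terms of $\langle Mx,\phi\rangle$ that involve only such vertices sum to at most $2\|x\|_I\|\phi\|_I$ in absolute value.

At most two other terms remain. The one at the right end is $M_{n,n+1}x(n+1)\overline{\phi(n)}$, where $n\in I$ and $\phi(n+1)=0$. It vanishes unless $a_n\ge1$. By (3), and by integrating (4) from an endpoint of $I$,
$$a_n|x(n+1)\phi(n)|=|X(n)\wedge\overline{\Phi(n)}|\le\|x\|_{+,I}\|\phi\|_{+,I}.$$
The left end is treated in the same way. ∎

**Lemma 8.** *Let $M$ be subordinate to $A$, let $u\in\ell^2$, and put*
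$$w_j=(1+jM+A^2)^{-1}u\quad(0\le j\le8),\qquad\epsilon=\sum_{j=0}^8\|Aw_j\|.$$

*(a) There is a sequence $\rho\geq 0$ with $\|\rho\|\lesssim\epsilon$ such that $|w_0(n)|\lesssim\sum_{j=1}^8|w_j(n)|+\rho(n)$ for all $n$.*

*(b) We have $\|A(1+A^2)^{-1}Mw_0\|\lesssim\epsilon$.*

*Proof.* Let $W_k=W_{k,k+3}$ and $\epsilon_k=\sum_j\|Aw_j\|_{W_k}$. These windows cover $\mathbb R$ with bounded overlap, so $\sum_k\epsilon_k^2\lesssim\epsilon^2$.

*Step 1: local extrapolation.* We claim that there are scalars $|c_{k,j}|\lesssim1$ with
$$\Big\|w_0-\sum_{j=1}^8c_{k,j}w_j\Big\|_{+,W_k}\lesssim\epsilon_k.\tag{6}$$

Put $\pi_j(\zeta)=\prod_{0\le m\le8,\ m\ne j}(1+m\zeta)$. Then $\pi_1,\dots,\pi_8$ form a basis of the polynomials of degree at most $7$, and $\pi_0$ has degree $8$. Define a linear map $q\mapsto x_q$ on the polynomials of degree at most $8$ by $x_{\pi_j}=w_j$. For $j\ge1$,
$$\zeta\pi_j=\frac{\pi_0-\pi_j}{j},\qquad Mw_j=(1+A^2)\frac{w_0-w_j}{j}.\tag{7}$$
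Thus $x_{\zeta q}=Mx_q-A^2x_{\zeta q}$ whenever $\deg q\le7$.

Let $|q|$ denote the largest modulus of a coefficient of $q$, so that $\|Ax_q\|_{W_k}\lesssim|q|\epsilon_k$. Since $\|A^2x_{\zeta q}\|_{-,W_k}\le\|Ax_{\zeta q}\|_{W_k}$, Lemmas 6(a) and 7 give an absolute constant $K\ge1$ with
$$\|x_{\zeta q}\|_{+,W_k}\le K\big(\|x_q\|_{+,W_k}+|q|\epsilon_k\big)\qquad(\deg q\le7).\tag{8}$$

Requiring the curve of $x_q$ to vanish at $s_k,\dots,s_{k+3}$ imposes eight linear conditions on a space of dimension nine. Take a nonzero solution $q$. Normalize it to be a product of factors $\zeta-r$ with $|r|\le2K$ and factors $1-\zeta/r$ with $|r|>2K$. Every partial product then has bounded coefficients, and Lemma 6(b) gives $\|x_q\|_{+,W_k}\lesssim\epsilon_k$.

Suppose $q=(1-\zeta/r)q_1$ with $|r|>2K$. Then $x_{q_1}=x_q+x_{\zeta q_1}/r$, and (8) gives
$$\|x_{q_1}\|_{+,W_k}\le2\|x_q\|_{+,W_k}+|q_1|\epsilon_k.$$
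We remove all such factors in this way. Then we multiply by $\zeta$ until the degree is $8$, using (8) each time. The result is a monic $q$ of degree $8$ with $|q|\lesssim1$ and $\|x_q\|_{+,W_k}\lesssim\epsilon_k$. Writing $8!\,q=\pi_0-\sum_{j\geq1} c_{k,j}\pi_j$ proves (6). Part (a) follows by summing over the windows.

*Step 2: gluing.* Let $f=Mw_0$ and $y_k=\sum_{j\geq1}c_{k,j}(w_0-w_j)/j$. By (6), (7) and Lemma 7,
$$\|f-y_k\|_{-,W_k}+\|Ay_k\|_{W_k}\lesssim\epsilon_k.\tag{9}$$
The window $W_{k,k+2}$ contains $T_k$ and lies in $W_{k-1}\cap W_k$. Applying Lemma 6(a) on it, we get
$$\|y_{k-1}-y_k\|_{+,T_k}\lesssim\epsilon_{k-1}+\epsilon_k.\tag{10}$$

Let $\alpha_k$ be the left endpoint of $T_k$, and let $J_k\subset W_k$ be the convex hull of $T_k\cup T_{k+1}$. On $[\alpha_k,\alpha_{k+1}]$, define $Y$ as $Y_k$ plus the cutoff on $T_k$ of $(Y_{k-1}-Y_k)(\alpha_k)$, the cutoff being continued by zero to the right. The pieces match, so $Y$ is a curve. By (10) and Lemma 4,
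$$\|y-y_k\|_{+,J_k}\lesssim\epsilon_{k-1}+\epsilon_k+\epsilon_{k+1}.$$
Together with (9), this gives
$$\|\dot y\|\lesssim\epsilon,\qquad\sum_k\|f-y\|_{-,J_k}^2\lesssim\epsilon^2.\tag{11}$$

Now let $\phi$ be a finitely supported sequence. Let $\Phi^{(k)}$ equal $\Phi$ to the left of $T_k$, the cutoff of $\Phi(\alpha_k)$ on $T_k$, and zero to the right. By Lemma 4, $\Phi^{(k+1)}-\Phi^{(k)}$ is a test curve on $J_k$ whose $+$ norm is $\lesssim\|\phi\|_{+,J_k}$. Finitely many of these differences are nonzero, and they sum to $\Phi$. So (11) and the Cauchy–Schwarz inequality give
$$|\langle f-y,\phi\rangle|\lesssim\epsilon\,(\|\phi\|+\|A\phi\|).$$
Take $\phi=A\psi$ with $\psi$ finitely supported. By (4), $\langle y,A\psi\rangle=\langle\dot y,\psi\rangle$, and hence
$$|\langle f,A\psi\rangle|\lesssim\epsilon\,(\|\psi\|+\|A\psi\|+\|A^2\psi\|).$$
By density this holds for $\psi=(1+A^2)^{-1}v$ with any $v\in\ell^2$, which proves (b). ∎

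### 5.4 Summation over scales

Let $H$ be admissible, and from now on let $a_n$ denote its off-diagonal entries. Put
$$P_t=(1+H^2/t^2)^{-1},\qquad Q_t=(H/t)P_t,\qquad u^*(n)=\sup_{t>0}|P_tu(n)|.$$
By the spectral theorem,
$$t\partial_tP_t=2Q_t^2,\qquad\int_0^\infty\|Q_tu\|^2\,\frac{dt}t\le\tfrac12\|u\|^2.\tag{12}$$

**Lemma 9.** *For every $u\in\ell^2$ we have $\|u^*\|\lesssim\|u\|$. If $E$ is self-adjoint and tridiagonal with finitely many nonzero entries, then*
$$\int_0^\infty\|Q_tEP_tu\|^2\,\frac{dt}t\lesssim\|E\|^2\|u\|^2.\tag{13}$$

*Proof.* Let $M_t$ be a continuous, piecewise $C^1$, nonincreasing family, with $M_t$ subordinate to $H/t$. Let $w_{j,t}$ and $\epsilon_t$ be as in Lemma 8 for $A=H/t$ and $M=M_t$. Note that $w_{0,t}=P_tu$. The quantity $\langle w_{j,t},u\rangle$ lies in $[0,\|u\|^2]$, and
$$t\partial_t\langle w_{j,t},u\rangle=2\|(H/t)w_{j,t}\|^2+j\langle(-t\partial_tM_t)w_{j,t},w_{j,t}\rangle.$$
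Both terms are nonnegative, so
$$\int_0^\infty\Big(\epsilon_t^2+\sum_{j=1}^8\langle(-t\partial_tM_t)w_{j,t},w_{j,t}\rangle\Big)\frac{dt}t\lesssim\|u\|^2.\tag{14}$$
We use this for two families. Let $\theta(t)$ equal $1$ for $t\le1$, $\ 1-\log_2t$ for $1\le t\le2$, and $0$ for $t\ge2$.

*The maximal inequality.* Choose $\tau_n>0$ for finitely many $n$. Let $M_t$ be diagonal, with entries $\theta(t/\tau_n)$ at these vertices and zero elsewhere. Lemma 8(a) and (14) give
$$\sum_n\int_{\tau_n}^{2\tau_n}|P_tu(n)|^2\,\frac{dt}t\lesssim\|u\|^2.$$
By the fundamental theorem of calculus and (12),
$$|P_{\tau_n}u(n)|^2\lesssim\int_{\tau_n}^{2\tau_n}\big(|P_tu(n)|^2+|Q_t^2u(n)|^2\big)\frac{dt}t.$$
Summing over $n$ and using (12) again gives $\sum_n|P_{\tau_n}u(n)|^2\lesssim\|u\|^2$. The $\tau_n$ were arbitrary, so $\|u^*\|\lesssim\|u\|$.

*Strong edges.* Write $E$ as a sum of self-adjoint blocks supported on $\{n,n+1\}$, each of norm at most $2\|E\|$, and split each block into its positive and negative parts. This reduces (13) to bounding its left side by a constant times $\|u\|^2$ when $E=\sum_nE_n$, with $0\le E_n\le1$ supported on $\{n,n+1\}$.

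The family $M_t=\sum_n\theta(2t/a_n)E_n$ is nonincreasing and subordinate to $H/t$. Lemma 8(b) and (14) give
$$\int_0^\infty\|Q_tM_tP_tu\|^2\,\frac{dt}t\lesssim\|u\|^2.\tag{15}$$

*Weak edges.* Call the edge $\{m,m+1\}$ weak at scale $t$ if $a_m<2t$, and let $B_t$ be the set of endpoints of weak edges. With $\delta_n$ the standard basis,
$$(E-M_t)P_tu=\sum_{n\in B_t}c_n(t)\delta_n,\qquad|c_n(t)|\lesssim u^*(n-1)+u^*(n)+u^*(n+1).$$
Deleting the weak edges splits $\mathbb Z$ into blocks, each containing at most two points of $B_t$. For $n\in B_t$, let $\chi$ be multiplication by the indicator of the block of $n$, and put $\Gamma=[H/t,\chi]$. Only weak edges contribute to $\Gamma$, so $\|\Gamma\|\le4$. The identity $[Q_t,\chi]=P_t\Gamma P_t-Q_t\Gamma Q_t$ gives
$$Q_t\delta_n=\chi Q_t\delta_n+P_t(\Gamma P_t\delta_n)-Q_t(\Gamma Q_t\delta_n).$$

The vectors $\chi Q_t\delta_n$, $\Gamma P_t\delta_n$ and $\Gamma Q_t\delta_n$ are supported in the block of $n$, enlarged by one vertex on each side. As $n$ runs over $B_t$, these sets cover each vertex at most six times. Therefore
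$$\|Q_t(E-M_t)P_tu\|^2\lesssim\sum_{n\in B_t}|c_n(t)|^2\,\beta_n(t),$$
where
$$\beta_n(t)=\|Q_t\delta_n\|^2+\sum_{m:\ a_m<2t}\frac{a_m^2}{t^2}\big(\delta_n^*(m)^2+\delta_n^*(m+1)^2\big).$$
By (12) and the maximal inequality, $\int_0^\infty\beta_n(t)\,dt/t\lesssim1+\|\delta_n^*\|^2\lesssim1$. It follows that
$$\int_0^\infty\|Q_t(E-M_t)P_tu\|^2\,\frac{dt}t\lesssim\|u^*\|^2\lesssim\|u\|^2.$$
Together with (15), this proves (13). ∎

*Proof of Theorem 2 for the absolute value on a path.* As $R\to\infty$, the functions
$$f_R(\lambda)=\frac2\pi\int_{1/R}^R\frac{\lambda^2}{\lambda^2+t^2}\,dt$$
converge to $|\lambda|$ uniformly on bounded sets. The derivative of $f_R$ at $H$ in a self-adjoint direction $E$ is $\Pi+\Pi^*$, where
$$\Pi=\frac2\pi\int_{1/R}^RQ_tEP_t\,\frac{dt}t.$$

Let $H$ and $E$ be as in Lemma 9. Define
$$r(\lambda)=\frac2\pi\arctan\frac1\lambda-\frac{\operatorname{sgn}\lambda}{1+\lambda^2},\qquad r(0)=0,\qquad r_t=r(H/t).$$
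Then $|r(\lambda)|\lesssim|\lambda|/(1+\lambda^2)$, so $\|r_tv\|\lesssim\|Q_tv\|$. Moreover,
$$\tfrac2\pi Q_t=2\operatorname{sgn}(H)Q_t^2+t\partial_tr_t.$$
Integrating the last term by parts, we obtain
$$\langle\Pi u,v\rangle=2\int_{1/R}^R\Big(\langle Q_tEP_tu,Q_t\operatorname{sgn}(H)v\rangle-\langle EQ_t^2u,r_tv\rangle\Big)\frac{dt}t+\Big[\langle EP_tu,r_tv\rangle\Big]_{1/R}^R.$$
By (12), (13) and the Cauchy–Schwarz inequality, $\|\Pi\|\lesssim\|E\|$ uniformly in $R$.

Now let $\Delta$ and $E$ be finite self-adjoint tridiagonal matrices. After conjugating both by a diagonal unitary, we may assume that $\Delta$ has nonnegative off-diagonal entries. The direct sum of $\Delta$ with the adjacency operators of two half-lines is a norm limit of admissible operators. For fixed $R$, the operator $\Pi$ is norm continuous in $H$. So the derivative of $f_R$ at $\Delta$ in the direction $E$ has norm $\lesssim\|E\|$. Integrating along the segment from $\Delta$ to $\Delta'$ and letting $R\to\infty$ proves (1). ∎

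*Proof of Theorem 2.* The finite sections of a bounded self-adjoint tridiagonal operator on $\ell^2(\mathbb Z)$ converge strongly, with bounded norms, and so do their absolute values. Hence (1) extends to such operators.

A Laplacian $\Delta$ on a cycle lifts to a periodic tridiagonal operator $\widetilde\Delta$ on $\mathbb Z$. Its Floquet fibers depend continuously on the quasi-momentum, and the fiber at zero is $\Delta$. Thus
$$\big\||\Delta|-|\Delta'|\big\|\le\big\||\widetilde\Delta|-|\widetilde\Delta'|\big\|\lesssim\|\widetilde\Delta-\widetilde\Delta'\|\le3\|\Delta-\Delta'\|.$$

Finally, on an interval $[a,b]$ containing both spectra,
$$g(\lambda)=g(a)+g'(a+)(\lambda-a)+\int_{(a,b]}\frac{|\lambda-c|+\lambda-c}{2}\,dg'(c).$$
Applying (1) to $\Delta-c$ and $\Delta'-c$ gives (2). ∎

## 6 Proof of Theorem 3

Let $\mathcal T$ be a subdivision of the complete binary tree with leaves $1,\dots,2^L$. The vertices of the original tree correspond to the dyadic intervals $J\subset\{1,\dots,2^L\}$. For $|J|\ge2$, let $J_-$ and $J_+$ be the left and right halves of $J$, and let
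$$h_J=|J|^{-1/2}(\mathbf 1_{J_-}-\mathbf 1_{J_+})$$
be the Haar vector. We view it as a signal on $\mathcal T$ that vanishes off the leaves.

**Lemma 10.** *Every matrix $K=\sum_J\mu_Jh_Jh_J^T$ with real $\mu_J$ is a limit of inverses of real Laplacians on $\mathcal T$.*

*Proof.* We have
$$|J|\,h_Jh_J^T=2\,\mathbf 1_{J_-}\mathbf 1_{J_-}^T+2\,\mathbf 1_{J_+}\mathbf 1_{J_+}^T-\mathbf 1_J\mathbf 1_J^T.$$
So $K=\sum_Jr_J\mathbf 1_J\mathbf 1_J^T$ with real $r_J$, where singletons are now included. Let $\eta>0$. Put $r_v=r_J$ if the vertex $v$ corresponds to an interval $J$ with $r_J\ne0$, and put $r_v=\eta$ otherwise.

Let $B$ be the matrix of the quadratic form $\sum_v|x(v)-x(\hat v)|^2/r_v$, where $\hat v$ is the parent of $v$, and $x(\hat v)=0$ at the root. Then $B$ is a Laplacian on $\mathcal T$. The difference operator is inverted by summing over ancestors. Hence $(B^{-1})_{v,v'}$ is the sum of $r$ over the common ancestors of $v$ and $v'$, each vertex counting as its own ancestor.

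Let $D$ be diagonal, with entries $1$ on the leaves and $\eta$ elsewhere. Then $D^{-1}BD^{-1}$ is a Laplacian on $\mathcal T$, and its inverse $DB^{-1}D$ tends to $K$ as $\eta\to0$. ∎

*Proof of Theorem 3(a).* Extending matrices by zero, we may assume $\mathcal G=\mathcal T$. Let $\kappa$ be the stability constant of $|\cdot|$ for real Laplacians and diagonal perturbations. Let $E$ be diagonal, equal to $1$ on odd leaves, $-1$ on even leaves, and $0$ elsewhere.

At an invertible real Laplacian, the absolute value is differentiable, and its derivative in the direction $E$ has norm at most $\kappa$. Between unit eigenvectors $\phi,\psi$ with eigenvalues $\lambda>0$ and $-\mu<0$, this derivative has the matrix entry
$$\frac{\lambda-\mu}{\lambda+\mu}\langle E\phi,\psi\rangle.\tag{16}$$

Below, $I$ runs over the dyadic intervals of size $2$, and $J$ over those of size at least $4$. Their midpoints $m(I),m(J)$ are all distinct. For $R>1$, apply Lemma 10 to
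$$K=\sum_JR^{-m(J)}h_Jh_J^T-\sum_IR^{-m(I)}h_Ih_I^T.$$
The nonzero eigenvalues of $K$ are simple. So the approximating Laplacians have eigenpairs converging to $(R^{m(J)},h_J)$ and $(-R^{m(I)},h_I)$. By (16), the matrix with entries
$$\frac{R^{m(J)}-R^{m(I)}}{R^{m(J)}+R^{m(I)}}\,\langle Eh_J,h_I\rangle$$
has norm at most $\kappa$.

For $I\subset J$ we have $\langle Eh_J,h_I\rangle=\sqrt{2/|J|}\,\operatorname{sgn}(m(J)-m(I))$, and otherwise this inner product is zero. As $R\to\infty$ the two signs cancel, and the entries tend to $\sqrt{2/|J|}\,\mathbf 1_{\{I\subset J\}}$.

Apply the limit matrix to the vector $(\sqrt{|J|})_J$, whose squared norm is $(L-1)2^L$. Each of the $2^{L-1}$ output coordinates equals $\sqrt2(L-1)$. Hence $\kappa^2\ge L-1$.

For the last assertion, Robertson and Seymour [17] proved that the graphs excluding a fixed forest as a minor have bounded pathwidth. A minor of maximum degree three is also contained as a subdivision. So a family of unbounded pathwidth contains subdivisions of complete binary trees of every depth. ∎

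*Proof of Theorem 3(b).* On the complete binary tree, take a real Laplacian $\Delta$ and a real diagonal $E\ne0$ with
$$\big\||\Delta+E|-|\Delta|\big\|>(\sqrt{L-1}-1)\|E\|.$$
After a small perturbation of $\Delta$ and a conjugation by diagonal signs, all edge entries of $\Delta$ are negative. After multiplying $\Delta$ and $E$ by a small positive number, $1+\Delta$ and $1+\Delta+E$ have positive row sums, denoted $\gamma_v$ and $\gamma_v+E_{vv}$. Both matrices are then positive definite.

Give each edge $vv'$ of the tree the weight $-\Delta_{vv'}$. Join each vertex $v$, by an edge of weight $\gamma_v$, to an end of a new path with $m$ vertices. Choose the weights on this path so large that its own unnormalized Laplacian $\Lambda_m$ has spectral gap at least $m$. The resulting tree has maximum degree four. Let $\Delta_m$ be its unnormalized Laplacian, and define $\Delta_m'$ in the same way with $\gamma_v+E_{vv}$ in place of $\gamma_v$. The changed edges are disjoint, so $\|\Delta_m-\Delta_m'\|=2\|E\|$.

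For nonreal $z$, put $\sigma_m=\langle(\Lambda_m-z)^{-1}\delta_1,\delta_1\rangle$, where $1$ is the attached end of the path. The kernel of $\Lambda_m$ contributes $-1/(mz)$, and the rest of the spectrum contributes $O(1/m)$. Thus $\sigma_m\to0$. By the Schur complement formula, the compression of $(\Delta_m-z)^{-1}$ to the original tree is
$$\Big(1+\Delta-z-\operatorname{diag}\frac{\gamma_v^2\sigma_m}{1+\gamma_v\sigma_m}\Big)^{-1}\longrightarrow(1+\Delta-z)^{-1}.$$
The functions $(\lambda-z)^{-1}$ span a dense subspace of $C_0(\mathbb R)$. So the compression of $g(\Delta_m)$ tends to $g(1+\Delta)=(|\Delta|-\Delta)/2$, and similarly for $\Delta_m'$. Therefore
$$\liminf_{m\to\infty}\frac{\|g(\Delta_m)-g(\Delta_m')\|}{\|\Delta_m-\Delta_m'\|}\ge\frac{\sqrt{L-1}-2}{4},$$
which is unbounded in $L$. ∎
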